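\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\vin}{\mathsf{in}}
\newcommand{\vmid}{\mathsf{mid}}
\newcommand{\vout}{\mathsf{out}}

\title{Rewriting Atomic Queries on Path Views\\ under Unary Inclusion Dependencies: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A path view with a binding pattern is a function that follows a fixed sequence of binary relations from an input value. A theorem of Romero, Preda, Amarilli and Suchanek states that, under unary inclusion dependencies, one can decide in polynomial time whether an atomic query has an equivalent execution plan over such views, and can enumerate the non-redundant equivalent plans. We give a short, self-contained proof. It rests on three elementary lemmas about one tree, and its decision procedure closes a finite graph under a single rule. The proof needs no normal form for plans, and it covers a kind of rewriting that the original algorithm overlooks.
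\end{abstract}

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth, v/.style={draw,rounded corners,minimum size=5mm}]
\node[v] (I) at (0,0) {$\vin$};
\node[v] (M) at (3.5,0) {$\vmid$};
\node[v] (O) at (7,0) {$\vout$};
\node[v] (A) at (4.7,-1.4) {$1$};
\node[v] (B) at (2.3,-1.4) {$2$};
\draw[->] (I) -- node[above] {$r^-$} (M);
\draw[->] (M) -- node[above] {$r^-$} (O);
\draw[->] (M) -- node[right] {$s$} (A);
\draw[->] (A) -- node[below] {$s^-$} (B);
\draw[->] (B) -- node[left] {$r$} (M);
\path[->] (M) edge[loop above] node {$r^-$} (M);
\draw[->,dashed,blue] (I) -- node[below left] {$r^-$} (B);
\draw[->,dashed,blue] (I) to[bend left=60] node[above] {$r^-$} (O);
\end{tikzpicture}
\caption{The graph built from the functions of Example~\ref{ex} (solid) and the edges added by the algorithm (dashed). The edge from $\vin$ to $\vout$ shows that a rewriting exists.}
\label{fig}
\end{figure}

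\section{Introduction}

Some databases, such as those behind Web services, can be read only by calling predefined functions. Suppose that we want the books of an author $a$, and that two functions are on offer. The first, \emph{getCatalog}, takes an author and returns the books of everyone signed with the same publisher. The second, \emph{getAuthors}, takes a book and returns its authors. We can call \emph{getCatalog} on $a$, call \emph{getAuthors} on each result, and keep the books for which $a$ comes back. If everyone who wrote a book has a publisher, this plan always returns exactly the books of $a$. Such a plan is called an \emph{equivalent rewriting} of the query.

Since functions can be called again and again, there are infinitely many plans to consider. Romero, Preda, Amarilli and Suchanek~\cite{RPAS} showed that the existence of a rewriting is nevertheless decidable in polynomial time for atomic queries, path functions and unary inclusion dependencies, and that the non-redundant rewritings can be enumerated. Their proof encodes plans as words, in such a way that the word tells whether the plan is a rewriting and the plan can be recovered from the word. Much of their work goes into making this encoding respect the filters of a plan.

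In this paper, we prove the same theorem without such an encoding. An individual plan, whatever its filters, can be tested by running it on one tree, and this settles enumeration. For the decision problem, we then only have to show that \emph{some} rewriting exists if and only if \emph{some} word of a regular language describes a closed walk in the tree. A closed walk in a tree can be shortened where it first turns back. This observation becomes the single rule of the algorithm (Figure~\ref{fig}).

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:prel} fixes the definitions. We state the results in Section~\ref{sec:main}, and the algorithm with its three lemmas in Section~\ref{sec:alg}. The proofs are in Appendices~\ref{app:lemmas} and~\ref{app:main}, and they use no result from the literature. Appendix~\ref{app:var} contains remarks that the theorem does not depend on.

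\section{Related Work}\label{sec:rel}

\paragraph{Rewritings on Path Views}
The only earlier proof of the theorem that we know of is the one in~\cite{RPAS}. Later papers present a demonstration~\cite{demo} and treat a setting without constraints~\cite{smart}. That proof passes through non-redundant, well-filtering and minimal filtering plans. It then transforms plans into words, inverts the transformation with a transducer, characterizes the rewritings by a context-free grammar, and intersects the grammar with a regular language by way of pushdown automata. We need none of these steps.

We do keep three ideas from~\cite{RPAS}: that a rewriting must contain the query atom, that the chase of a single fact is a tree in which a word determines at most one walk, and that a call can be described by a word $w_{f,i}$ that goes to the end of the function and then back to position~$i$. Testing queries on the chase is classical~\cite{JK}. The instance in our proof of Lemma~\ref{lem:test} that has all facts but one is a variant of the familiar critical instance~\cite{Marnette}.

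\paragraph{Path Queries under Constraints}
Two-way regular path queries can be answered in polynomial time under DL-Lite ontologies~\cite{BOS}, and more generally under linear existential rules of bounded arity~\cite{BBMT}. The conclusion of~\cite{RPAS} suggests looking for a link with this line of work. Our Lemma~\ref{lem:words} gives one, as it reduces the existence of a rewriting to one such query on the chase. We evaluate that query directly, without the general algorithms.

\paragraph{Saturation}
Adding edges to an automaton to bypass cancelling letters is an old method. It goes back to Benois~\cite{Benois}, and is standard for monadic string-rewriting systems~\cite{BO} and for pushdown systems; see the survey~\cite{CH}. Our rule is this method applied to the replacements $t\,s\,s^-\to t$ that the dependencies allow.

\section{Preliminaries}\label{sec:prel}

We work in the setting of~\cite{RPAS}.

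\paragraph{Global Schema}
Let $\mathcal R$ consist of the binary relation names of the input and their inverses, where $(s^-)^-=s$. We regard $s(u,v)$ and $s^-(v,u)$ as the same atom. A \emph{term} is a constant or a variable. A \emph{fact} is an atom over constants, and $s(u,v)$ is an \emph{outgoing $s$-fact} of $u$. An \emph{instance} is a set of facts, possibly infinite. (Allowing only finite instances changes nothing; see Appendix~\ref{app:var}.)

\paragraph{Inclusion Dependencies}
The \emph{unary inclusion dependency} $s\leadsto t$ requires every element with an outgoing $s$-fact to have an outgoing $t$-fact. We are given a set $\mathcal{UID}$ of these, and call an instance \emph{legal} if it satisfies them. We replace $\leadsto$ by its reflexive and transitive closure, which takes polynomial time and leaves the legal instances unchanged.

\paragraph{Queries and Functions}
An \emph{atomic query} $q(x)\leftarrow r(a,x)$, with $a$ a constant, returns $q(I)=\{c\mid r(a,c)\in I\}$. A \emph{path function} $f$ has a body
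\[
s_1(x_0,x_1),\ s_2(x_1,x_2),\ \dots,\ s_n(x_{n-1},x_n)
\]
with $n\geq1$ and distinct variables. Position $0$ is its \emph{input}, and some of the positions $1,\dots,n$ are its \emph{outputs}. We call the input and output positions \emph{visible}.

\paragraph{Execution Plans}
A \emph{call} to $f$ places a term at each visible position. A \emph{plan} $\pi$ is a finite sequence of calls, one of whose variables, $x$, is the output of the plan. The input of each call must be a constant or an output variable of an earlier call. Outputs may be constants (\emph{filters}), and variables may repeat. The \emph{body} of $\pi$ is the union of the bodies of its calls, with the given terms at the visible positions and fresh variables elsewhere.

An \emph{embedding} of a body in $I$ is a map $\sigma$ on its terms that fixes constants and sends every atom to a fact of $I$. The result $\pi(I)$ is the set of values $\sigma(x)$ over all embeddings of the body of~$\pi$. The plan is an \emph{(equivalent) rewriting} of $q$ if $\pi(I)=q(I)$ for every legal $I$.

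\begin{example}\label{ex}
Write $r$ for \emph{wrote} and $s$ for \emph{signedWith}. The example of the introduction has the dependency $r\leadsto s$ and the following functions, with inputs underlined:
\begin{align*}
\mathit{getCatalog}(\underline{x_0},x_3)&\leftarrow s(x_0,x_1),\ s^-(x_1,x_2),\ r(x_2,x_3),\\
\mathit{getAuthors}(\underline{x_0},x_1)&\leftarrow r^-(x_0,x_1).
\end{align*}
The rewriting is $\mathit{getCatalog}(\underline a,x),\ \mathit{getAuthors}(\underline x,a)$.
\end{example}

\section{Problem Statement and Main Results}\label{sec:main}

We want to decide whether $q$ has a rewriting, and to list those without idle calls.

\subsection{Non-redundant plans}

Following~\cite[Definition~4.1]{RPAS}, a plan is \emph{non-redundant} if some call has input $a$, and every call has an output that is the output of the plan or the input of another call. All that we use about this condition is that it can be checked by inspecting the plan.

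\subsection{Result statements}

The following is Theorem~4.4 of~\cite{RPAS}.

\begin{theorem}\label{thm}
Given an atomic query $q(x)\leftarrow r(a,x)$, a set $\mathcal F$ of path functions and a set $\mathcal{UID}$ of unary inclusion dependencies, one can decide in polynomial time whether $q$ has an equivalent rewriting. When it has, one can enumerate all its non-redundant equivalent rewritings.
\end{theorem}

As in~\cite{RPAS}, the polynomial bound concerns the decision. The enumeration may run forever. It outputs each of the required plans, up to renaming of variables, after finitely many steps, and it outputs nothing else.

On the way we obtain Proposition~4.5 of~\cite{RPAS}, without its assumption of non-redundancy.

\begin{proposition}\label{prop}
Given $q$, $\mathcal F$ and $\mathcal{UID}$ as above and a plan $\pi$ over $\mathcal F$, one can decide in polynomial time whether $\pi$ is an equivalent rewriting of $q$.
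\end{proposition}

\section{Algorithm}\label{sec:alg}

We define a tree on which plans are tested, then words that describe calls in this tree, and finally the graph on which the algorithm runs.

\subsection{Defining the tree}\label{sec:tree}

The tree is the chase of one answer to $q$, written out explicitly.

\begin{definition}[The tree $T$]
A \emph{node} is a word $t_0t_1\cdots t_k$ over $\mathcal R$, with $k\geq0$, such that $t_0=r^-$, such that $t_{m-1}^-\leadsto t_m$ for $1\leq m\leq k$, and such that $t_m\neq t_{m-1}^-$ for $2\leq m\leq k$. The instance $T$ consists of the facts $s(u,us)$, where $s\in\mathcal R$ and both $u$ and $us$ are nodes.
\end{definition}

We identify the root $r^-$ with the constant $a$, and write $b$ for its child $r^-r$, so that $r(a,b)\in T$. The nodes other than $a$ are new constants, which do not occur in the plan under consideration. Thus a plan that embeds in $T$ has no constant but $a$.

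Let $u$ be a node with last letter $t$. It has exactly one outgoing $s$-fact if $t^-\leadsto s$, and none otherwise. Indeed, this fact leads to the parent of $u$ when $u\neq a$ and $s=t^-$, and to the child $us$ in the other cases. There are two consequences. First, $T$ is legal, because $\leadsto$ is transitive. Second, a word $w$ labels at most one walk from $u$. We write $u\cdot w$ for the end of this walk, if it exists. Note that $u\cdot ss^-=u$ whenever $u\cdot s$ exists.

\begin{lemma}\label{lem:test}
A plan is a rewriting of $q$ if and only if its body contains $r(a,x)$ and has an embedding in $T$.
\end{lemma}

\subsection{Defining the words of calls}

For a function $f$ with relations $s_1,\dots,s_n$ and a position $0\leq i\leq n$, let
\[
w_{f,i}=s_1\cdots s_n\,s_n^-\cdots s_{i+1}^-,
\]
where the second part is empty if $i=n$. In $T$, the second part retraces the first one back to position~$i$. Hence, for all nodes $u$ and $v$,
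\begin{equation}\label{eq:call}
u\cdot w_{f,i}=v\iff\text{the body of $f$ embeds in $T$ with $x_0\mapsto u$ and $x_i\mapsto v$.}
\end{equation}

\begin{definition}[Words of calls]\label{def:words}
Let $W$ be the set of the words $w_{f,i}$ where $f\in\mathcal F$ and $i$ is an output of $f$. Let $W'$ be the set of the words $w_{f,i}$ where $f\in\mathcal F$ and the body of $f$ contains an atom $r(x_i,x_j)$ with $i$ and $j$ both visible.
\end{definition}

By our convention on inverses, $j$ may be $i+1$ or $i-1$. A word of $W$ takes us from one call to the next, and a word of $W'$ stands for a call that exposes the query atom.

\begin{lemma}\label{lem:words}
The query $q$ has a rewriting if and only if $a\cdot w=a$ for some $w\in W^*W'$.
\end{lemma}

\subsection{Defining the algorithm}

\noindent\textbf{Input:} the query $q(x)\leftarrow r(a,x)$ and the sets $\mathcal F$ and $\mathcal{UID}$.\\
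\textbf{Output:} whether a rewriting exists, followed by the non-redundant rewritings.

\begin{enumerate}
\item Build a directed graph with edge labels in $\mathcal R$. Take three vertices $\vin,\vmid,\vout$ and an edge $\vin\xrightarrow{r^-}\vmid$. Using new inner vertices, spell each word of $W$ along a cycle at $\vmid$, and each word of $W'$ along a path from $\vmid$ to $\vout$.
\item Apply the following rule until it adds no new edge:
\begin{equation}\label{eq:rule}
\text{if }\ p_0\xrightarrow{t}p_1\xrightarrow{s}p_2\xrightarrow{s^-}p_3\ \text{ and }\ t^-\leadsto s,\ \text{ then add }\ p_0\xrightarrow{t}p_3 .
\end{equation}
\item If the edge $\vin\xrightarrow{r^-}\vout$ is absent, answer no and stop. Otherwise, answer yes.
\item For $k=1,2,\dots$, go through the plans with $k$ calls and no constant but $a$, up to renaming of variables. Output those that are non-redundant and pass the test of Proposition~\ref{prop}.
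\end{enumerate}

\begin{lemma}\label{lem:sat}
Step~2 produces the edge $\vin\xrightarrow{r^-}\vout$ if and only if $a\cdot w=a$ for some $w\in W^*W'$.
\end{lemma}

\begin{example}
In Example~\ref{ex}, we have $W=\{ss^-r,\ r^-\}$ and $W'=\{r^-\}$, which gives the solid graph of Figure~\ref{fig}. Since $r\leadsto s$, the rule applies to the path $\vin,\vmid,1,2$ and adds $\vin\xrightarrow{r^-}2$. Since $r\leadsto r$, it then applies to $\vin,2,\vmid,\vout$ and adds $\vin\xrightarrow{r^-}\vout$.
\end{example}

\section{Conclusion}

We have reproved the theorem of~\cite{RPAS} on atomic queries, path functions and unary inclusion dependencies. The simplification comes from separating two tasks: a given plan is tested on a tree, and the existence of a plan is decided by shortening closed walks in that tree. Our enumeration is chosen for its short proof. We have run no experiments, and do not claim that it competes in practice with the grammar-driven enumeration of~\cite{RPAS}.

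\appendix

\section{Proofs for Section~\ref{sec:alg}}\label{app:lemmas}

\subsection{Proof of the Test for Rewritings (Lemma~\ref{lem:test})}

Let $\pi$ be a rewriting. Since $T$ is legal and $b\in q(T)$, the body of $\pi$ embeds in $T$. Now regard the variables of the body as distinct new constants, and take one more new constant $z$. Let $J$ consist of all facts over these constants and $a$, except $r(a,x)$. This instance is legal, because it contains $s(u,z)$ for every relation $s$ and every element $u$. We have $x\notin q(J)=\pi(J)$, so the identity is not an embedding of the body in $J$. The body therefore contains the only missing fact, $r(a,x)$.

Conversely, suppose that the body contains $r(a,x)$ and has an embedding $\sigma$ in $T$. Then $\sigma(x)=a\cdot r=b$, and $\pi(I)\subseteq q(I)$ for all $I$. Let $I$ be legal and $c\in q(I)$. We build a fact-preserving map $h$ from $T$ to $I$ from the root down, starting with $h(a)=a$ and $h(b)=c$. Consider any other node $us$, and let $t$ be the last letter of $u$. The element $h(u)$ has an outgoing $t^-$-fact: this is $r(a,c)$ if $u=a$, and the image of the fact from $u$ to its parent otherwise. As $t^-\leadsto s$, we can choose $h(us)$ with $s(h(u),h(us))\in I$. Now $h\circ\sigma$ is an embedding in $I$ that sends $x$ to $c$, so $c\in\pi(I)$.\qed

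\subsection{Proof of the Reduction to Closed Walks (Lemma~\ref{lem:words})}

Let $\pi$ be a rewriting. By Lemma~\ref{lem:test}, its body contains $r(a,x)$ and has an embedding $\sigma$ in $T$. The input of each call is $a$ or an output of an earlier call. By~\eqref{eq:call} and induction along the plan, $\sigma$ therefore sends each input to a node $a\cdot w$ with $w\in W^*$. Take such a $w$ for a call that contributes the atom $r(a,x)$, say from the atom $r(x_i,x_j)$ of the function $f$. The positions $i$ and $j$ are visible, since neither $a$ nor $x$ is one of the fresh variables. So $w_{f,i}\in W'$, and~\eqref{eq:call} gives $a\cdot w\,w_{f,i}=a$.

Conversely, suppose that $a\cdot w_{f_1,i_1}\cdots w_{f_k,i_k}=a$, where $i_m$ is an output of $f_m$ for $m<k$, and $f_k$ contains $r(x_{i_k},x_j)$ with $i_k$ and $j$ visible. Call $f_1,\dots,f_k$ in this order, with distinct new variables as outputs. Give the input $a$ to the first call, and pass output $i_m$ of call $m$ to call $m+1$. The embeddings that~\eqref{eq:call} provides along the walk agree on the shared terms, so they form an embedding $\sigma$ of the whole body in $T$.

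Let $\alpha$ and $\beta$ be the terms at positions $i_k$ and $j$ of the last call. Then $\sigma(\alpha)=a$ and $\sigma(\beta)=a\cdot r=b$. In particular, $\beta$ is a variable other than $\alpha$. Replace $\alpha$ by $a$ throughout, and make $\beta$ the output $x$ of the plan. The body now contains $r(a,x)$, and $\sigma$ still embeds it in $T$. By Lemma~\ref{lem:test}, this plan is a rewriting.\qed

\subsection{Proof of the Correctness of the Rule (Lemma~\ref{lem:sat})}

Call a path from $\vin$ to $\vout$ \emph{good} if its label is $r^-w$ with $a\cdot w=a$. Paths may repeat vertices and edges. As $b\cdot r^-=a$, the whole label of a good path describes a walk from $b$ to $a$ in $T$. In the initial graph, the paths from $\vin$ to $\vout$ spell exactly the words of $r^-W^*W'$. So we must show that the edge $\vin\xrightarrow{r^-}\vout$ is produced if and only if the initial graph has a good path.

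Suppose that a good path exists after an application of~\eqref{eq:rule}. Replace each use of the new edge by the three edges that gave rise to it. This inserts $ss^-$ after some occurrences of $t$ in the label. In $T$, a $t$-step arrives at a node with an outgoing $t^-$-fact, hence with an outgoing $s$-fact, so the detour $ss^-$ exists and returns to that node. A good path thus existed before the application as well. The edge $\vin\xrightarrow{r^-}\vout$ is itself a good path, so if it is produced, the initial graph has one.

Conversely, take a good path in the final graph, with label $r^-w$ and $w$ non-empty. The walk $w$ starts and ends at the root of $T$, so it begins by going down and at some point goes up. Consider its first step up. The letters of $r^-w$ before this step spell the node from which it is taken. That node is not the root, so it ends in two letters $t\,s$ with $t^-\leadsto s$, and the step up is labelled $s^-$. The path therefore has three consecutive edges labelled $t,s,s^-$, which~\eqref{eq:rule} has bypassed by one edge labelled $t$. Using this edge removes the detour $ss^-$ and gives a shorter good path. Starting from a good path of the initial graph and repeating, we reach a good path with $w$ empty, which is the edge $\vin\xrightarrow{r^-}\vout$.\qed

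\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop}}

We apply Lemma~\ref{lem:test}. Reject if the body lacks $r(a,x)$ or has a constant other than $a$. Otherwise, assign the root to $a$ and process the calls in order. The input of the current call already has a value, and walking along the relations of the function forces the values of all other terms in the body of the call. An embedding exists if and only if all these walks exist and no term, including $a$, receives two different values. Each step looks up one dependency and appends or deletes one letter, so the test takes polynomial time.\qed

\subsection{Proof of Theorem~\ref{thm}}

The answer of Step~3 is correct by Lemmas~\ref{lem:words} and~\ref{lem:sat}. A function with $n$ atoms contributes at most $2n+1$ cycles and paths, each of length at most $2n$, so the number $N$ of vertices is polynomial. Step~2 adds no vertex and at most $|\mathcal R|N^2$ edges, each found by scanning the triples of edges. The decision therefore takes polynomial time.

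By Lemma~\ref{lem:test}, a rewriting embeds in $T$, so it has no constant but $a$. For each $k$, there are finitely many such plans with $k$ calls, once variables are named in order of first occurrence. Step~4 thus reaches every rewriting after finitely many steps. By Proposition~\ref{prop}, it outputs exactly the non-redundant ones.\qed

\section{Remarks on the Setting}\label{app:var}

\paragraph{A Case Missing from the Original Algorithm}
Definition~\ref{def:words} allows $j=0$, that is, a last call that takes a candidate answer as its input and checks it. Definition~5.2 of~\cite{RPAS} leaves this case out. In Example~\ref{ex}, its only candidates for a final word are the two words $w_{f,0}$, namely $ss^-rr^-ss^-$ and $r^-r$, and it rejects both because they do not end in $r^-$. The algorithm as printed there thus finds no rewriting, although one exists. The statement of the theorem is unaffected.

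\paragraph{Chains}
The rewriting of Example~\ref{ex} is non-redundant only if the filter $a$ counts as an output that is the input of another call. If only variables count, that example has no non-redundant rewriting, and Step~4 outputs nothing. Our proof is valid under either reading.

One may also wish to decide existence among the plans that~\cite{RPAS} works with, which we call \emph{chains}. In a chain, the first input is $a$, each later input is an output variable of the preceding call, no variable fills two output positions, and $x$ is an output of the last call. It suffices to require $j\neq0$ in Definition~\ref{def:words}. Indeed, $x$ is never an input in a chain, so the first half of the proof of Lemma~\ref{lem:words} yields $j\neq0$. Given $j\neq0$, the second half builds a chain if $i_k\neq0$. If $i_k=0$, its last call alone is a chain, and a rewriting by Lemma~\ref{lem:test}.

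\paragraph{A Grammar}
The rule also gives a context-free description in the style of~\cite{RPAS}. Take the edges of the final graph as non-terminals, with start symbol $\vin\xrightarrow{r^-}\vout$. Let each initial edge produce its label, and let each edge produce every triple of edges from which~\eqref{eq:rule} yields it. By the two halves of the proof of Lemma~\ref{lem:sat}, this grammar of polynomial size generates exactly the words $r^-w$ with $w\in W^*W'$ and $a\cdot w=a$.

\paragraph{Finite Instances}
Suppose that $\pi$ agrees with $q$ on all finite legal instances, and let $\ell$ be the number of atoms in its body. Merge all nodes of $T$ of depth greater than $\ell$ into one new element. The result is finite, contains $r(a,b)$, and is legal, since merging elements preserves unary inclusion dependencies. So the body embeds in it, and has no constant but $a$. Every term is then linked to $a$ by at most $\ell$ atoms, so the embedding avoids the merged element and is an embedding in $T$. The instance $J$ in the proof of Lemma~\ref{lem:test} is already finite, so the body also contains $r(a,x)$. Hence $\pi$ is a rewriting.

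\end{document}
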